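\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\rest}[2]{#1{\upharpoonright}_{#2}}
\DeclareMathOperator{\Dom}{dom}
\DeclareMathOperator{\Pf}{Pf}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\{0,1\}^*}

\title{\textbf{The Trade-off between Query Sizes in Turing Equivalences of Reals with a Prefix-Free Halting Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
Let $W$ be an optimal prefix-free machine, and let $f,g\colon\N\to\N$ be non-decreasing.
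Suppose that an arbitrary real computes the halting problem of $W$ in query size $f$ and is computed from it in query size $g$.
We prove that
\[
  \sum_{m\le f(n)}2^{m-g(m)}=O\bigl(2^{f(n)-n}\bigr),
\]
whether or not $f$ and $g$ are recursive.
Conversely, if $g$ is recursive (or constructible, in a natural sense) and this condition holds, then some r.e.\ real attains both query sizes up to additive constants.
Tadaki determined the recursive query sizes of the partition function $Z(T)$ for computable $T\in(0,1]$, and found that the two reductions can be mutually inverse for $T<1$ but not for $T=1$.
We extend his theorems to the sums $\sum_p2^{-E(\abs{p})}$ over halting programs, where $E(n)=n+h(n)+O(1)$ is computable and $h\colon\N\to\N$ is recursive and non-decreasing with bounded increments.
The reductions can be mutually inverse exactly when the intervals on which $h$ is constant have bounded length.
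We also show that they are never mutually inverse for a real of effective packing dimension one.
\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
algorithmic information theory, oracle use, weak truth-table reducibility, halting problem, Chaitin $\Omega$ number, partition function, phase transition
\end{quotation}

\section{Introduction}

A Turing equivalence consists of two reductions, each of which reads a certain amount of its oracle.
In this paper we ask how the two amounts constrain each other.
One side of the equivalence is the base-two expansion of a real.
The other is the halting problem of an optimal prefix-free machine, the basic undecidable set of algorithmic information theory (AIT).
The amounts are measured as follows.

\begin{definition}[Tadaki \cite{T11}]
For $f\colon\N\to\N$ and $A,B\subset\X$, the set $A$ is \textit{reducible to $B$ in query size $f$}, written $A\le_fB$, if some machine decides $A$ with oracle $B$ and asks about no string longer than $f(\abs{x})$ on input $x$.
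\qed
\end{definition}

All query sizes in this paper are non-decreasing, but they are recursive only where we say so.
An \textit{order function} is a recursive, non-decreasing and unbounded function $\N\to\N$.
A real $\alpha$ is represented by the set $\Pf(\alpha)$ of prefixes of its base-two expansion.

For an optimal prefix-free machine $V$, Tadaki \cite{T02} studied the partition function
\[
  Z_V(T)=\sum_{p\in\Dom V}2^{-\abs{p}/T}
\]
at temperature $T$.
Its value at $T=1$ is Chaitin's $\Omega_V$ \cite{C75}, which is weak truth-table equivalent to $\Dom V$ by Calude and Nies \cite{CN97}.
The four main results of \cite{T11} may be stated together.

\begin{theorem}[{Tadaki \cite[Theorems 4.1, 4.2, 6.1 and 6.2]{T11}}]\label{tadaki}
Let $V$ and $W$ be optimal prefix-free machines, $T\in(0,1]$ a computable real, and $f,g$ order functions.
\begin{enumerate}
\item $\Dom W\le_{f+O(1)}\Pf(Z_V(T))$ if and only if $n/T\le f(n)+O(1)$.
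\item For $T<1$, $\Pf(Z_V(T))\le_{g+O(1)}\Dom W$ if and only if $Tm\le g(m)+O(1)$.
For $T=1$, this reduction exists if and only if $\sum_m2^{m-g(m)}<\infty$.\qed
\end{enumerate}
\end{theorem}

Call $(f,g)$ a \textit{pair of query sizes for $\alpha$}, with respect to $W$, if
\[
  \Dom W\le_f\Pf(\alpha)\qquad\text{and}\qquad\Pf(\alpha)\le_g\Dom W.
\]
In the terminology of \cite{T11}, the computation from $\Pf(\alpha)$ to $\Dom W$ is \textit{unidirectional} if $g(f(n))-n$ is unbounded for every such pair of order functions.
The opposite computation is unidirectional if the same holds for $f(g(m))-m$.
The computations are \textit{bidirectional} if neither is unidirectional.
Theorem~\ref{tadaki} yields a phase transition: for $Z_V(T)$ the computations are bidirectional when $T<1$, and both are unidirectional when $T=1$.

Theorem~\ref{tadaki} concerns one family of reals, and its two cases have different forms and different proofs.
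We show that both are instances of one condition, which governs all reals.

\begin{definition}
A pair $(f,g)$ of non-decreasing functions $\N\to\N$ is \textit{admissible} if there is a constant $C$ such that, for all $n\in\N$,
\begin{equation}\label{adm}
  \sum_{m=0}^{f(n)}2^{m-g(m)}\le C\,2^{f(n)-n}.
\end{equation}
\end{definition}

Our main result is Theorem~\ref{main}.
It states that every pair of query sizes for every real is admissible, with no assumption of randomness or effectivity.
Conversely, every admissible pair in which $g$ is an order function is attained by an r.e.\ real, up to additive constants.
The converse also holds for the wider class of constructible $g$, which contains the actual use of every reduction of a noncomputable real to $\Dom W$.
This gives a characterization of all attainable pairs up to additive constants, and shows that r.e.\ reals suffice to attain them (Corollary~\ref{all}).

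We then replace the energy $\abs{p}/T$ by $E(\abs{p})$.
Here $E(n)=n+h(n)+O(1)$ is computable, and $h\colon\N\to\N$ is recursive and non-decreasing with bounded increments.
For the resulting reals, Theorems~\ref{forward} and~\ref{backward} determine all constructible query sizes $g$ and all query sizes $f$.
Theorem~\ref{tadaki} is the case where $h$ is linear.

Finally, we locate the phase transition.
For an arbitrary real, mutually inverse reductions force $f$ to have slope bounded away from $1$ on all long intervals, and force the effective packing dimension to be below $1$ (Theorem~\ref{gap}).
For the energies above, bidirectionality holds exactly when the intervals on which $h$ is constant have bounded length (Theorem~\ref{boundary}).
Theorem~\ref{loss} measures the loss $g(f(n))-n$ between the two phases.
For example, if $E(n)=n+n^\gamma$ with rational $\gamma\in(0,1)$, then the least recursive non-decreasing bound on the loss is $(1-\gamma)\log_2n+O(1)$.

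\subsection{Related Work}

The closest earlier work is \cite{T11} and its predecessor \cite{T09}.
For the statistical mechanical background, see \cite{T19}.
In \cite{T11}, the lower bound at $T=1$ rests on the Ample Excess Lemma of Miller and Yu \cite{MY08}.
The upper bound at $T<1$ rests on a construction of Calude, Hay and Stephan \cite{CHS11}.
We use neither result, although the measure in our lower bound is modelled on the randomness test behind the Ample Excess Lemma.
The idea of looking at the last length served by a given query size comes from the proof of Theorem~4.5 of \cite{T11}.

Barmpalias, Fang and Lewis-Pye \cite{BFL16} characterized, under monotonicity assumptions, the recursive use bounds with which $\Omega$ computes all r.e.\ reals or all r.e.\ sets.
Barmpalias and Lewis-Pye \cite{BL17} studied the use in computations of one $\Omega$ number from another.
Their upper bounds assign a weight to each change of an approximation and sum the weights.
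Ours follows this standard method; compare the cost functions of \cite{N09}.
G\'acs \cite{G83} and Andreev \cite{A17} compared the convergence modulus of $\Omega$ with busy beaver functions, and obtained series conditions of the kind that appears at $T=1$, also for semicomputable bounds.
These works concern $\Omega$ numbers, or computations in one direction.
To our knowledge, the joint constraint \eqref{adm} for arbitrary reals and its converse are new.

\subsection{Organization of the Paper}

Section~\ref{prelim} fixes notation and recalls some facts of AIT.
Section~\ref{pairs} treats admissible pairs and constructible query sizes.
The trade-off is proved in Section~\ref{tradeoff} and applied to partition functions in Section~\ref{partition}.
Section~\ref{directions} deals with unidirectionality and bidirectionality, and Section~\ref{conclusion} contains closing remarks.

\section{Preliminaries}\label{prelim}

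\subsection{Basic Notation}

Strings, pairs and finite sets are identified with natural numbers in a standard effective way.
Logarithms are to base two.
For $S\subset\X$, let $\rest{S}{n}$ be the set of its strings of length at most $n$.
For a real $\alpha$, let $\rest{\alpha}{n}$ be the first $n$ bits of the expansion of $\alpha-\lfloor\alpha\rfloor$ that has infinitely many zeros.
Thus $\Pf(\alpha)=\{\rest{\alpha}{n}\mid n\in\N\}$.
We write $A\le_{f+O(1)}B$ if $A\le_{f+c}B$ for some $c\in\N$.
The set of infinite binary sequences extending $\sigma$ is $[\sigma]$, and $\lambda$ is the uniform measure on such sequences.

A real $\beta$ is \textit{r.e.}\ if it is the limit of a computable non-decreasing sequence $\{a_s\}$ of rationals, or equivalently of computable reals.
For such a sequence we shall use the following observation:
\begin{equation}\label{stage}
  \text{from $\rest{\beta}{k+1}$ one can find $s$ with $\beta-a_s<2^{-k}$.}
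\end{equation}
Indeed, it suffices to wait until $a_s>\lfloor\beta\rfloor+0.(\rest{\beta}{k+1})-2^{-k-1}$.

\subsection{Algorithmic Information Theory}

We refer to \cite{DH10,N09} for background.
A \textit{prefix-free machine} is a partial recursive function on $\X$ with prefix-free domain.
For such a machine $V$, let $H_V(x)$ be the least length of a $p$ with $V(p)=x$.
The machine $V$ is \textit{optimal} if $H_V\le H_F+O(1)$ for every prefix-free machine $F$.
We fix an optimal machine $U$ and put $H=H_U$.
The \textit{effective packing dimension} of $\alpha$ is $\limsup_mH(\rest{\alpha}{m})/m$.

\begin{theorem}[Coding Theorem; see \cite{C75,DH10}]\label{coding}
Let $V$ be optimal, and let $\nu\colon\X\to[0,\infty)$ be lower semicomputable with $\sum_x\nu(x)<\infty$.
Then $H_V(x)\le-\log\nu(x)+O(1)$.\qed
\end{theorem}

From now on, $V$ and $W$ are arbitrary optimal prefix-free machines.
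Fix a recursive enumeration $w_0,w_1,\dots$ of $\Dom W$ without repetition, and put
\[
  D_\ell=\rest{(\Dom W)}{\ell},\qquad D_{\ell,s}=\{w_j\mid j<s,\ \abs{w_j}\le\ell\}.
\]
A pair $v=(\ell,D_{\ell,s})$ is called a \textit{version} of \textit{level} $\ell(v)=\ell$.
The version $(\ell,D_\ell)$ is called \textit{true}.
There are $1+\#D_\ell$ versions of level $\ell$, so
\begin{equation}\label{versions}
  \sum_v2^{-\ell(v)}=2+2\sum_{p\in\Dom W}2^{-\abs{p}}\le4.
\end{equation}
The next lemma is known (see \cite[Theorems 2.1 and 4.8]{T11}); we include its short proof.

\begin{lemma}\label{basic}
We have (i) $H(n,D_n)=n+O(1)$, and (ii) $\Dom W\le_{n+O(1)}\Dom V$.
\end{lemma}

\begin{proof}
(i) The set of versions is r.e., so \eqref{versions} and Theorem~\ref{coding} give the upper bound.
From $(n,D_n)$ one can compute a string outside $W(D_n)$.
Such a string has $H_W>n$, which gives the lower bound.

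(ii) The map $w_j\mapsto j$ is a prefix-free machine, so $H_V(j)\le\abs{w_j}+c$ for some $c$.
Given $p$, the outputs of $V$ on inputs of length at most $\abs{p}+c$ therefore include the index $j$ with $w_j=p$, if there is one.
\end{proof}

In particular, $\Dom W$ is not recursive.

\section{Admissible Pairs and Constructible Query Sizes}\label{pairs}

For a non-decreasing unbounded $g$, a level $\ell\in\N$ and a real $\delta\ge0$, put
\[
  m_\ell=\max\bigl(\{0\}\cup\{m\mid g(m)\le\ell\}\bigr),\qquad
  \Gamma_g(\delta)=\sum_{\ell=0}^\infty2^{-\ell}\min(1,2^{m_\ell}\delta).
\]
The function $\Gamma_g$ is non-decreasing and subadditive.

\begin{lemma}\label{admissible}
Let $f,g,f',g'$ be non-decreasing.
\begin{enumerate}
\item If $(f,g)$ is admissible, then $f(n)\ge n-O(1)$ and $g(f(n))\ge n-O(1)$. In particular, $g$ is unbounded.
\item For unbounded $g$, the pair $(f,g)$ is admissible if and only if $\Gamma_g(2^{-f(n)})=O(2^{-n})$.
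\item If $(f,g)$ is admissible, $f'\ge f-O(1)$ and $g'\ge g-O(1)$, then $(f',g')$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use the terms $m=0$ and $m=f(n)$ of \eqref{adm}.

(ii) Resetting $g(0)$ to $0$ leaves every $m_\ell$ unchanged, and changes the sum in \eqref{adm} by a bounded factor.
So assume $g(0)=0$.
Since $2^{-g(m)}=\sum_{\ell\ge g(m)}2^{-\ell-1}$, for $x\in\N$ we have
\[
  \sum_{m\le x}2^{m-g(m)}=\sum_\ell2^{-\ell-1}\sum_{m\le\min(x,m_\ell)}2^m.
\]
This lies between $2^{x-1}\Gamma_g(2^{-x})$ and $2^x\Gamma_g(2^{-x})$.

(iii) By (ii) and the inequality $\Gamma_g(2^c\delta)\le2^c\Gamma_g(\delta)$ for $c\in\N$, the pair $(f',g)$ is admissible.
The passage from $g$ to $g'$ is immediate from \eqref{adm}.
\end{proof}

The following notion imitates space constructibility in computational complexity theory.

\begin{definition}
A non-decreasing unbounded $g\colon\N\to\N$ is \textit{constructible} (for $W$) if some machine with oracle $\Dom W$ computes $g(m)$ from $m$ without asking about any string longer than $g(m)$.\qed
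\end{definition}

Every order function is constructible.

\begin{lemma}\label{constructible}\hfill
\begin{enumerate}
\item If $g$ is constructible, there is a partial recursive $\Theta$ with $\Theta(\ell,D_\ell)=m_\ell$ for all $\ell$.
\item If $\alpha$ is noncomputable, $g$ is non-decreasing and $\Pf(\alpha)\le_g\Dom W$, then $\Pf(\alpha)\le_{g'}\Dom W$ for some constructible $g'\le g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Run the machine for $g$ on $m=0,1,\dots$, answering its queries from $D_\ell$.
Stop as soon as a query is longer than $\ell$ or an output exceeds $\ell$.
This happens exactly at the least $m$ with $g(m)>\ell$, which determines $m_\ell$.

(ii) Let $g'(m)$ be the greatest length of a query that the reduction makes on inputs of length at most $m$, or $0$ if it makes none.
This function is unbounded because $\alpha$ is noncomputable.
Running the reduction on all these inputs computes $g'(m)$ within query size $g'(m)$.
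\end{proof}

\section{The Trade-off}\label{tradeoff}

The following is the main result of this paper.

\begin{theorem}[trade-off between query sizes]\label{main}
Let $W$ be an optimal prefix-free machine, and let $f,g\colon\N\to\N$ be non-decreasing.
\begin{enumerate}
\item If $(f,g)$ is a pair of query sizes for some real, then $(f,g)$ is admissible.
\item If $(f,g)$ is admissible and $g$ is constructible, then there are an r.e.\ real $\beta$ and $c\in\N$ such that $(f+1,g+c)$ is a pair of query sizes for $\beta$.\qed
\end{enumerate}
\end{theorem}

The two parts are proved in Subsections~\ref{proof-lower} and~\ref{proof-upper}.
As an example, take $g(m)=m$.
Then \eqref{adm} reads $f(n)+1=O(2^{f(n)-n})$.
Hence every real with $\Pf(\alpha)\le_{m+O(1)}\Dom W$ needs query size at least $n+\log n-O(1)$ to compute $\Dom W$, and some r.e.\ real attains this bound.

\begin{corollary}\label{all}
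For arbitrary non-decreasing $f,g\colon\N\to\N$, the following conditions are equivalent:
\begin{enumerate}
\item $(f+O(1),g+O(1))$ is a pair of query sizes for some real.
\item $(f+O(1),g+O(1))$ is a pair of query sizes for some r.e.\ real.
\item $(f,g')$ is admissible for some constructible $g'\le g+O(1)$.
\end{enumerate}
If $g$ is constructible, in particular if it is an order function, then they hold if and only if $(f,g)$ is admissible.
\end{corollary}

\begin{proof}
A real as in (i) is noncomputable.
So (i) implies (iii) by Lemma~\ref{constructible}~(ii), Theorem~\ref{main}~(i) and Lemma~\ref{admissible}~(iii).
Theorem~\ref{main}~(ii) shows that (iii) implies (ii), and (ii) trivially implies (i).
The last claim follows from Lemma~\ref{admissible}~(iii).
\end{proof}

\subsection{The Proof of Theorem~\ref{main} (i)}\label{proof-lower}

Since $f$ and $g$ need not be recursive, we cannot search for a violation of \eqref{adm} directly.
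Instead, we detect a violation while reading the real, and stop at that moment.
The strings read up to the stopping time form a prefix-free set, which yields a description of $D_n$ that is too short.

\begin{proof}[Proof of Theorem~\ref{main} (i)]
Let $(f,g)$ be a pair of query sizes for $\alpha$, and let $M$ be the machine witnessing $\Dom W\le_f\Pf(\alpha)$.
By Lemma~\ref{constructible}~(ii) and Lemma~\ref{admissible}~(iii), we may assume that $g$ is constructible.

Put $y_\ell=\rest{\alpha}{m_\ell}$.
Either $m_\ell=0$ or $g(m_\ell)\le\ell$.
Hence, by Lemma~\ref{constructible}~(i), there is a partial recursive $\Psi$ with $\Psi(\ell,D_\ell)=y_\ell$ for all $\ell$.
By Lemma~\ref{basic}~(i), there is $c\in\N$ with $H(\ell,y_\ell)\le\ell+c$ for all $\ell$.
Define a measure on infinite sequences by
\[
  \mu(A)=\sum_{\ell\in\N}\sum_{z\in\X}2^{-H(\ell,z)}\,2^{\abs{z}}\lambda(A\cap[z]).
\]
Its total mass is at most $1$.

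For $i\in\N$, consider the following procedure $P_i$.
It reads an infinite sequence $X$ from left to right, and reads a bit only when that bit is needed.
It performs rounds $n=0,1,\dots$, any step of which may diverge.
\begin{itemize}
\item[(a)] Run $M$ on all inputs of length at most $n$, answering a query $q$ positively if and only if $q$ is a prefix of $X$.
Let $D$ be the set of accepted inputs, and let $\sigma$ be the part of $X$ read in all rounds so far.
\item[(b)] Compute $z_n=\Psi(n,D)$, and wait for a $U$-program of length at most $n+c$ with output $(n,z_n)$.
\item[(c)] Halt with output $(n,D)$ if
\begin{equation}\label{stop}
  \sum_{\ell\le n}2^{-\ell}\,2^{\abs{z_\ell}}\lambda([\sigma]\cap[z_\ell])>2^{2i-n}.
\end{equation}
\end{itemize}

Let $S_i$ be the set of $\sigma$ such that $P_i$ halts after reading exactly $\sigma$.
These sets are uniformly r.e., and each is prefix-free.
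For $\sigma\in S_i$, let $n_{i,\sigma}$ be the round in which $P_i$ halts.
By (b), the left side of \eqref{stop} is at most $2^c\mu([\sigma])$.
Therefore
\[
  \sum_i\sum_{\sigma\in S_i}2^{\,i-n_{i,\sigma}}\le\sum_i2^{c-i}\sum_{\sigma\in S_i}\mu([\sigma])\le2^{c+1}.
\]
By Theorem~\ref{coding}, there is $c'$, independent of $i$, such that every output $(n,D)$ of $P_i$ satisfies $H(n,D)\le n-i+c'$.

Now let $X$ be the expansion of $\alpha$.
Then every round that is started is completed, with $D=D_n$, $z_n=y_n$ and $\abs{\sigma}\le f(n)$.
By Lemma~\ref{basic}~(i), we can fix $i$ so large that $P_i$ never halts on $X$.
Thus \eqref{stop} fails in every round.
Since $\sigma$ and $y_\ell$ are both prefixes of $X$,
\[
  2^{\abs{y_\ell}}\lambda([\sigma]\cap[y_\ell])=\min(1,2^{m_\ell-\abs{\sigma}})\ge\min(1,2^{m_\ell-f(n)}).
\]
So the terms of $\Gamma_g(2^{-f(n)})$ with $\ell\le n$ sum to at most $2^{2i-n}$.
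The remaining terms sum to at most $2^{-n}$.
Hence $\Gamma_g(2^{-f(n)})\le(4^i+1)2^{-n}$ for all $n$, and Lemma~\ref{admissible}~(ii) completes the proof.
\end{proof}

\subsection{The Proof of Theorem~\ref{main} (ii)}\label{proof-upper}

We first count the changes of an integer part.
The bound takes all carries into account, so no information about runs of equal bits is needed.

\begin{lemma}\label{count}
Let $x_0\le x_1\le\cdots$ be reals, and let $I\subset\N$ be an interval.
The number of $s\in I$ with $\lfloor x_{s+1}\rfloor>\lfloor x_s\rfloor$ is at most $1+2\sum_{s\in I}\min(1,x_{s+1}-x_s)$.
\end{lemma}

\begin{proof}
Let $s<t$ be consecutive indices of this kind.
Then $x_s<\lfloor x_{s+1}\rfloor$ and $x_{t+1}\ge\lfloor x_{s+1}\rfloor+1$.
So the terms of the sum with index in $[s,t]$ add up to at least $1$.
Every index lies in at most two such intervals $[s,t]$.
\end{proof}

Fix a constructible $g$, and let $\Theta$ be as in Lemma~\ref{constructible}~(i).
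For a version $v=(\ell,D)$ and $j\le\ell$, put $m^v_j=\Theta(j,\rest{D}{j})$, which may be undefined.
Call $v$ \textit{active at stage $s$} if $\ell<s$, $D=D_{\ell,s}$, and the computations of $m^v_0,\dots,m^v_\ell$ halt within $s$ steps.
Let $A_s$ be the finite set of versions active at stage $s$.
It is computable from $s$, and $A_0=\emptyset$.
The definition gives two facts.
\begin{itemize}
\item[(A1)] The stages at which $v$ is active form an interval, possibly empty. This interval is infinite if and only if $v$ is true.
\item[(A2)] Distinct $v,w\in A_s$ have distinct levels, and $m^v_j=m^w_j$ for all $j\le\min(\ell(v),\ell(w))$.
\end{itemize}
For a version $v$ that is active at some stage, put
\[
  m(v)=m^v_{\ell(v)},\qquad\Gamma^v(\delta)=\sum_{j\le\ell(v)}2^{-j}\min(1,2^{m^v_j}\delta).
\]
If $v$ is true, then $m(v)=m_{\ell(v)}$ and $\Gamma^v\le\Gamma_g$.

\begin{lemma}\label{upper}
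Let $\{a_s\}$ be a computable non-decreasing sequence of rationals with noncomputable limit $\beta$, and put $\delta_s=a_{s+1}-a_s$.
Let $\{b_s\}$ be a computable sequence of non-negative rationals with finite sum.
Suppose that $\Gamma^v(\delta_s)\le b_s$ whenever $v\in A_s$ is true.
Then $\Pf(\beta)\le_{g+O(1)}\Dom W$.
\end{lemma}

\begin{proof}
Call $v$ \textit{watched at stage $s$} if $v\in A_s$ and $\Gamma^v(\delta_t)\le b_t$ for every $t\le s$ with $v\in A_t$.
This relation is decidable.
The stages at which $v$ is watched form an interval $I_v$, which is infinite if $v$ is true.
Applying (A2) and the definition to the watched version of highest level, we obtain, for every $s$,
\begin{equation}\label{watched}
  \sum_{v\,:\,s\in I_v}2^{-\ell(v)}\min(1,2^{m(v)}\delta_s)\le b_s.
\end{equation}

Call $s\in I_v$ an \textit{alarm} of $v$ if $s=\min I_v$ or $\lfloor2^{m(v)}a_{s+1}\rfloor>\lfloor2^{m(v)}a_s\rfloor$.
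Let $\nu(s)$ be the sum of $2^{-\ell(v)}$ over all $v$ for which $s$ is an alarm.
This function is computable.
By Lemma~\ref{count}, \eqref{versions} and \eqref{watched},
\[
  \sum_s\nu(s)\le\sum_v2^{-\ell(v)}\Bigl(2+2\sum_{s\in I_v}\min(1,2^{m(v)}\delta_s)\Bigr)\le8+2\sum_sb_s<\infty.
\]
By Theorem~\ref{coding}, there is $c$ such that $H_W(s)\le\ell(v)+c$ whenever $s$ is an alarm of $v$.

Given an input of length $m$, use the oracle to compute $\ell=g(m)$ and then $D_{\ell+c}$.
All queries have length at most $g(m)+c$.
Compute a number $t$ greater than every element of $W(D_{\ell+c})$.
All alarms of the true version of level $\ell$ are less than $t$, including the first stage at which it is watched.
So $\lfloor2^{m_\ell}a_s\rfloor$ is constant for $s\ge t$.
As $\beta$ is irrational, this constant is $\lfloor2^{m_\ell}\beta\rfloor$.
Since $m\le m_\ell$, we get $\lfloor2^ma_t\rfloor=\lfloor2^m\beta\rfloor$.
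This determines $\rest{\beta}{m}$, which we compare with the input.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} (ii)]
By Lemma~\ref{admissible}~(ii), choose $c\in\N$ with $\Gamma_g(2^{-f(n)})\le2^{c-n}$ for all $n$.
For each version $w$ that is ever active, let $u(w)$ be the least $x\in\N$ with $\Gamma^w(2^{-x})\le2^{c-\ell(w)}$.
It can be computed from $w$.
The term $j=0$ of $\Gamma^w$ shows that
\begin{equation}\label{small}
  2^{-u(w)}\le\Gamma^w(2^{-u(w)})\le2^{c-\ell(w)}.
\end{equation}
If $w$ is true, then $u(w)\le f(\ell(w))$.

Let $B_s$ be the symmetric difference of $A_s$ and $A_{s+1}$, and put
\[
  \delta_s=\sum_{w\in B_s}2^{-u(w)},\qquad
  a_s=\sum_{t<s}\delta_t,\qquad
  b_s=(2^c+1)\sum_{w\in B_s}2^{-\ell(w)}.
\]
By (A1), each version belongs to at most two of the sets $B_s$.
By \eqref{versions} and \eqref{small}, $\sum_sb_s$ is finite and $\{a_s\}$ converges to an r.e.\ real $\beta$.

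We first show that $\Dom W\le_{f+1}\Pf(\beta)$.
On an input of length $n$, try $k=0,1,\dots$ in turn.
Using \eqref{stage}, find $s$ with $\beta-a_s<2^{-k}$.
If $A_s$ contains a version $w=(n,D)$ with $u(w)\le k$, then stop and answer according to $D$.

The answer is correct.
Indeed, if $w$ were not true, then $w\in B_t$ for some $t\ge s$, and so $\beta-a_s\ge2^{-u(w)}\ge2^{-k}$.
To bound the search, let $w$ be the true version of level $n$, and let $t+1$ be the first stage at which it is active.
Then $\delta_t\ge2^{-u(w)}$.
For $k=u(w)$, the stage $s$ that we find must therefore exceed $t$, so $w\in A_s$.
Thus the search stops at some $k\le f(n)$, and all queries have length at most $f(n)+1$.
In particular, $\beta$ is noncomputable.

It remains to check the hypothesis of Lemma~\ref{upper}.
Let $v\in A_s$ be true, and let $w\in B_s$.
Since $v\in A_{s+1}$ as well, $v$ and $w$ are active at a common stage.
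By (A2) and \eqref{small},
\[
  \Gamma^v(2^{-u(w)})\le\Gamma^w(2^{-u(w)})+\sum_{j>\ell(w)}2^{-j}\le(2^c+1)2^{-\ell(w)}.
\]
Since $\Gamma^v$ is subadditive, summing over $w\in B_s$ gives $\Gamma^v(\delta_s)\le b_s$.
\end{proof}

\section{Partition Functions}\label{partition}

In this section we apply the trade-off to a class of reals that contains $Z_V(T)$ for every computable $T\in(0,1]$.

\begin{definition}\label{energy}
Let $h\colon\N\to\N$ be recursive and non-decreasing, with $h(n+1)-h(n)$ bounded.
An \textit{energy function with excess $h$} is a computable $E\colon\N\to\R$ such that $E(n)=n+h(n)+O(1)$.
For such an $E$, put
\[
  e(n)=n+h(n),\qquad Z_V[E]=\sum_{p\in\Dom V}2^{-E(\abs{p})}.
\]
\end{definition}

The series converges, and $Z_V[E]$ is an r.e.\ real.

\begin{theorem}\label{forward}
Let $E$ be an energy function with excess $h$, and let $g$ be constructible.
Then the following two conditions are equivalent:
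\begin{enumerate}
\item $\Pf(Z_V[E])\le_{g+O(1)}\Dom W$.
\item $(e,g)$ is admissible, that is, $\sum_{m\le n+h(n)}2^{m-g(m)}=O(2^{h(n)})$.
\end{enumerate}
The implication (i) $\Rightarrow$ (ii) holds for every non-decreasing $g$.\qed
\end{theorem}

\begin{theorem}\label{backward}
Let $E$ be an energy function with excess $h$, and let $f$ be non-decreasing.
Then the following two conditions are equivalent:
\begin{enumerate}
\item $\Dom W\le_{f+O(1)}\Pf(Z_V[E])$.
\item $n+h(n)\le f(n)+O(1)$.\qed
\end{enumerate}
\end{theorem}

These theorems contain Theorem~\ref{tadaki}.
Take $E(n)=n/T$ and $h(n)=\lfloor(1/T-1)n\rfloor$.
For $T=1$, condition (ii) of Theorem~\ref{forward} says that $\sum_m2^{m-g(m)}$ converges.
For $T<1$, it implies $g(m)\ge Tm-O(1)$ by Lemma~\ref{admissible}~(i), and the converse follows by summing a geometric series.

\subsection{The Proof of Theorem~\ref{forward}}

Write $Z=Z_V[E]$, and choose $c\in\N$ with $\abs{E(n)-e(n)}\le c$ for all $n$.
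Let $p_0,p_1,\dots$ be a recursive enumeration of $\Dom V$ without repetition, and put $z_s=\sum_{j<s}2^{-E(\abs{p_j})}$.
We begin with Chaitin's argument for $\Omega$.

\begin{lemma}\label{chaitin}
$\Dom W\le_{e+O(1)}\Pf(Z)$. In particular, $Z$ is noncomputable.
\end{lemma}

\begin{proof}
From $e(n)+c+1$ bits of $Z$, find $s$ with $Z-z_s<2^{-e(n)-c}$, using \eqref{stage}.
Each $p\in\Dom V$ of length at most $n$ contributes at least $2^{-e(n)-c}$ to $Z$, so it is among $p_0,\dots,p_{s-1}$.
Hence $\Dom V\le_{e+c+1}\Pf(Z)$.
Now apply Lemma~\ref{basic}~(ii), noting that $e(n+O(1))=e(n)+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{forward}]
If (i) holds, then $(e+O(1),g+O(1))$ is a pair of query sizes for $Z$ by Lemma~\ref{chaitin}.
So (ii) follows from Theorem~\ref{main}~(i) and Lemma~\ref{admissible}~(iii).

Suppose that (ii) holds and $g$ is constructible.
Choose a computable sequence of rationals with $z_s<a_s<z_{s+1}$.
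Then
\[
  \delta_s=a_{s+1}-a_s\le2^c\bigl(2^{-e(\abs{p_s})}+2^{-e(\abs{p_{s+1}})}\bigr).
\]
By subadditivity and Lemma~\ref{admissible}~(ii), there is $C\in\N$ with
$\Gamma_g(\delta_s)\le C(2^{-\abs{p_s}}+2^{-\abs{p_{s+1}}})$ for all $s$.
The right side is summable because $\Dom V$ is prefix-free.
Lemma~\ref{upper}, with this right side as $b_s$, gives (i).
\end{proof}

\subsection{The Proof of Theorem~\ref{backward}}

\begin{proof}[Proof of Theorem~\ref{backward}]
Lemma~\ref{chaitin} shows that (ii) implies (i).
Assume (i).
By Theorem~\ref{forward}, Theorem~\ref{main}~(i) and Lemma~\ref{admissible}~(iii), every order function $g$ satisfies
\begin{equation}\label{transfer}
  (e,g)\text{ is admissible}\quad\Longrightarrow\quad(f,g)\text{ is admissible}.
\end{equation}
Taking $g(m)=2m$, we get $f(n)\ge n-O(1)$.
This proves (ii) if $h$ is bounded.

Suppose that $h$ is unbounded.
Let $n_0<n_1<\cdots$ list all $n$ with $h(n)<h(n+1)$, and define an order function by
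$g(m)=\min\{n_j\mid e(n_j)\ge m\}$.
Given $n$, let $j$ be least with $n_j\ge n$, so that $h(n_j)=h(n)$.
Group the integers $m\le e(n)$ by the value of $g(m)$.
Since the integers $h(n_i)$ increase strictly,
\[
  \sum_{m\le e(n)}2^{m-g(m)}\le\sum_{i\le j}2^{e(n_i)+1-n_i}=\sum_{i\le j}2^{h(n_i)+1}\le2^{h(n)+2}.
\]
By \eqref{transfer}, the pair $(f,g)$ satisfies \eqref{adm} with $C=2^k$ for some $k\in\N$.
In particular, $g(f(n))\ge n-k$.

Now let $n>n_0+k$, and let $j$ be greatest with $n_j<n-k$.
Then $g(e(n_j))=n_j<g(f(n))$, and so $e(n_j)<f(n)$.
The term $m=e(n_j)$ of \eqref{adm} gives $h(n_j)\le k+f(n)-n$.
Moreover, $n\le n_{j+1}+k$, the function $h$ is constant on $[n_j+1,n_{j+1}]$, and its increments are bounded.
Hence $h(n)\le h(n_j)+O(1)\le f(n)-n+O(1)$.
\end{proof}

\section{Unidirectionality and Bidirectionality}\label{directions}

Call a pair $(f,g)$ \textit{lossless} if at least one of $g(f(n))-n$ and $f(g(m))-m$ is bounded above.
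If a real has no lossless pair of query sizes, then both computations are unidirectional, and they remain so when non-recursive query sizes are allowed.
Call $f$ \textit{steep} if there are $\varepsilon>0$ and $c$ such that
\[
  f(n)-f(k)\ge(1+\varepsilon)(n-k)-c\qquad\text{for all }k\le n.
\]

\begin{theorem}\label{gap}\hfill
\begin{enumerate}
\item If $(f,g)$ is a lossless pair of query sizes for a real $\alpha$, then $f$ is steep and $\alpha$ has effective packing dimension less than $1$.
\item For every steep order function $f$, there are an r.e.\ real $\beta$ and an order function $g$ such that $(f+1,g)$ is a lossless pair of query sizes for $\beta$.\qed
\end{enumerate}
\end{theorem}

Thus the unidirectionality of $\Omega_V$ is shared by every real of effective packing dimension $1$, whether or not it is r.e.\ or random.

\begin{theorem}\label{boundary}
Let $E$ be an energy function with excess $h$.
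If the sets $h^{-1}(r)$, $r\in\N$, have bounded size, then the computations between $\Pf(Z_V[E])$ and $\Dom W$ are bidirectional.
Otherwise $Z_V[E]$ has no lossless pair of query sizes, and both computations are unidirectional.\qed
\end{theorem}

The asymptotic temperature does not decide the phase.
For a computable $T\in(0,1)$, obtain $h$ from $\lfloor(1/T-1)n\rfloor$ by cancelling its increments on the intervals $[2^j,2^j+j)$.
Then $E(n)=n+h(n)$ satisfies $E(n)/n\to1/T$, yet both computations are unidirectional.

The next theorem measures the loss when it is unbounded.

\begin{theorem}\label{loss}
Let $d\colon\N\to\N$ be non-decreasing.
Say that $(f,g)$ has \textit{loss at most $d$} if $g(f(n))\le n+d(n)+O(1)$.
\begin{enumerate}
\item If a pair $(f,g)$ of query sizes for some real has loss at most $d$, then there is $\varepsilon>0$ with
$f(n)\ge n+\varepsilon\sum_{j\le n}2^{-d(j)}-O(1)$.
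\item Let $d$ be recursive, and let $E$ be an energy function with excess $h$.
Then $Z_V[E]$ has a pair of query sizes with loss at most $d$ if and only if
\begin{equation}\label{level}
  \sup_{r\in\N}\ \sum_{j\,:\,h(j)=r}2^{-d(j)}<\infty.
\end{equation}
In that case the pair may be taken to consist of order functions, with $f=e+O(1)$.\qed
\end{enumerate}
\end{theorem}

For recursive $d$, the excess $h(n)=\lfloor\sum_{j<n}2^{-d(j)}\rfloor$ satisfies \eqref{level}.
So part (i) is sharp apart from the value of $\varepsilon$.
For $h(n)=\lfloor n^\gamma\rfloor$ with rational $\gamma\in(0,1)$, the set $h^{-1}(h(n))$ has size of order $n^{1-\gamma}$.
In this case \eqref{level} is equivalent to $d(n)\ge(1-\gamma)\log n-O(1)$, as stated in the introduction.

\subsection{Two Lemmas}

For $f\colon\N\to\N$ and $c\in\N$, put $f_c(n)=\max(f(n)-c,0)$.

\begin{lemma}\label{shift}
If $f,g$ are non-decreasing and $(f,g)$ is lossless, then $g(f_c(n))\le n+O(1)$ for some $c$.
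\end{lemma}

\begin{proof}
If $g(f(n))-n$ is bounded above, take $c=0$.
Otherwise choose $c$ with $f(g(m))<m+c$ for all $m$.
If $f(n)\ge c$, then $f(g(f_c(n)))<f(n)$, and hence $g(f_c(n))<n$.
If $f(n)<c$, then $g(f_c(n))=g(0)$.
\end{proof}

\begin{lemma}\label{growth}
Let $(f,g)$ be admissible with loss at most $d$, where $d\colon\N\to\N$ is non-decreasing.
Put $\eta(n)=f(n)-n$.
Then there is $C\ge1$ such that, for all $k\le n$,
\begin{gather}
  \sum_{j\le n}2^{\eta(j)-d(j)}\le C\,2^{\eta(n)},\label{S}\\
  \eta(n)\ge\eta(k)-d(k)+\frac1C\sum_{k<j\le n}2^{-d(j)}-\log C.\label{G}
\end{gather}
\end{lemma}

\begin{proof}
Let $S(n)$ be the left side of \eqref{S}.
For fixed $m$, the integers $j+d(j)$ with $f(j)=m$ are distinct and at least $g(m)-O(1)$.
So these $j$ contribute $O(2^{m-g(m)})$ to $S(n)$, and \eqref{adm} gives \eqref{S}.
For $j\ge1$ it follows that
\[
  S(j)-S(j-1)=2^{\eta(j)-d(j)}\ge C^{-1}2^{-d(j)}S(j-1).
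\]
Since $\log(1+x)\ge x$ on $[0,1]$, we obtain
$\log S(n)\ge\log S(k)+C^{-1}\sum_{k<j\le n}2^{-d(j)}$.
Together with \eqref{S} and $S(k)\ge2^{\eta(k)-d(k)}$, this gives \eqref{G}.
\end{proof}

\subsection{The Proofs of Theorems~\ref{gap}, \ref{boundary} and~\ref{loss}}

\begin{proof}[Proof of Theorem~\ref{gap}]
(i) Take $c$ from Lemma~\ref{shift}.
By Theorem~\ref{main}~(i) and Lemma~\ref{admissible}~(iii), the pair $(f_c,g)$ is admissible, and it has loss at most $0$.
Inequality \eqref{G} shows that $f_c$, and hence $f$, is steep with $\varepsilon=1/C$.
From $f_c(n)\ge(1+\varepsilon)n-O(1)$ and $g(f_c(n))\le n+O(1)$ we get $g(m)\le m/(1+\varepsilon)+O(1)$.
The string $\rest{\alpha}{m}$ can be computed from $m$ and $(g(m),D_{g(m)})$.
By Lemma~\ref{basic}~(i),
\[
  H(\rest{\alpha}{m})\le g(m)+H(m)+O(1)\le\frac{m}{1+\varepsilon}+O(\log m).
\]

(ii) Define an order function by $g_0(m)=\min\{n\mid f(n)+1\ge m\}$.
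Grouping by the value of $g_0$ and using steepness, we get
\[
  \sum_{m\le f(n)}2^{m-g_0(m)}\le\sum_{j\le n}2^{f(j)+2-j}=O(2^{f(n)-n}).
\]
By Theorem~\ref{main}~(ii), some r.e.\ real has query sizes $(f+1,g)$ with $g=g_0+c$.
This pair is lossless because $g(f(n)+1)\le n+c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{loss}]
Part (i) follows from Theorem~\ref{main}~(i) and \eqref{G} with $k=0$.

For the necessity in (ii), we prove slightly more.
Let $(f,g)$ be a pair of query sizes for $Z_V[E]$ such that $g(f_c(n))\le n+d(n)+O(1)$ for some $c$.
By Theorem~\ref{backward}, we have $e_{c'}\le f_c$ for some $c'$.
So $(e_{c'},g)$ has loss at most $d$.
It is admissible by Theorem~\ref{forward} and Lemma~\ref{admissible}~(iii).
Now \eqref{S} gives $\sum_{j\le n}2^{h(j)-d(j)}=O(2^{h(n)})$.
Keeping only the terms with $h(j)=h(n)$, we obtain \eqref{level}.

Conversely, assume \eqref{level}.
By Lemma~\ref{chaitin}, choose $c$ so that $f=e+c$ satisfies $\Dom W\le_f\Pf(Z_V[E])$.
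Define order functions by
\[
  k(m)=\min\{n\mid f(n)\ge m\},\qquad g_0(m)=k(m)+d(k(m)).
\]
Grouping first by the value of $k$ and then by the value of $h$, we find
\[
  \sum_{m\le e(n)}2^{m-g_0(m)}\le2^{c+1}\sum_{j\le n}2^{h(j)-d(j)}=O\Bigl(\sum_{r\le h(n)}2^r\Bigr)=O(2^{h(n)}).
\]
By Theorem~\ref{forward}, $(f,g)$ is a pair of query sizes for $Z_V[E]$, where $g=g_0+c'$ for some $c'$.
Since $f$ is strictly increasing, $k(f(n))=n$, and so $g(f(n))=n+d(n)+c'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{boundary}]
For $d=0$, condition \eqref{level} says that the sets $h^{-1}(r)$ have bounded size.
If it holds, the preceding proof gives a pair of order functions $f=e+c$ and $g=k+c'$ with $g(f(n))=n+c'$.
As $f$ has bounded increments, also $f(g(m))=m+O(1)$.
Thus the computations are bidirectional.
Conversely, if $Z_V[E]$ has a lossless pair of query sizes, then Lemma~\ref{shift} and the necessity argument in the preceding proof give \eqref{level} with $d=0$.
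\end{proof}

\section{Concluding Remarks}\label{conclusion}

Condition \eqref{adm} accounts for the phase transition found in \cite{T11}.
If the two reductions are mutually inverse, then the last term of the sum is already comparable with the right side.
The whole sum must then be comparable with its last term, and this requires geometric growth.
The terms grow geometrically for $T<1$, whereas for $T=1$ they would all be of the same order.

For noncomputable $T\in(0,1)$, Theorems~\ref{main}~(i), \ref{gap}~(i) and~\ref{loss}~(i) still apply to $Z_V(T)$, since they hold for all reals.
Theorems~\ref{forward} and~\ref{backward} require a computable energy function, and we have not determined the exact query sizes of $Z_V(T)$ at such temperatures.

\begin{thebibliography}{99}

\bibitem{A17}
M.~Andreev, Busy beavers and Kolmogorov complexity, arXiv:1703.05170.

\bibitem{BFL16}
G.~Barmpalias, N.~Fang, and A.~Lewis-Pye, Optimal asymptotic bounds on the oracle use in computations from Chaitin's Omega, \textit{J. Comput. System Sci.} 82 (2016); arXiv:1602.03208.

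\bibitem{BL17}
G.~Barmpalias and A.~Lewis-Pye, Computing halting probabilities from other halting probabilities, \textit{Theoret. Comput. Sci.} 660 (2017); arXiv:1602.06395.

\bibitem{CHS11}
C.~S. Calude, N.~J. Hay, and F.~Stephan, Representation of left-computable $\varepsilon$-random reals, \textit{J. Comput. System Sci.} 77 (2011).

\bibitem{CN97}
C.~S. Calude and A.~Nies, Chaitin $\Omega$ numbers and strong reducibilities, \textit{J. UCS} 3 (1997), 1162--1166.

\bibitem{C75}
G.~J. Chaitin, A theory of program size formally identical to information theory, \textit{J. Assoc. Comput. Mach.} 22 (1975), 329--340.

\bibitem{DH10}
R.~G. Downey and D.~R. Hirschfeldt, \textit{Algorithmic Randomness and Complexity}, Springer, 2010.

\bibitem{G83}
P.~G\'acs, On the relation between descriptional complexity and algorithmic probability, \textit{Theoret. Comput. Sci.} 22 (1983), 71--93.

\bibitem{MY08}
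J.~S. Miller and L.~Yu, On initial segment complexity and degrees of randomness, \textit{Trans. Amer. Math. Soc.} 360 (2008), 3193--3210.

\bibitem{N09}
A.~Nies, \textit{Computability and Randomness}, Oxford University Press, 2009.

\bibitem{T02}
K.~Tadaki, A generalization of Chaitin's halting probability $\Omega$ and halting self-similar sets, \textit{Hokkaido Math. J.} 31 (2002), 219--253.

\bibitem{T09}
K.~Tadaki, Chaitin $\Omega$ numbers and halting problems, \textit{Proc. CiE 2009}, Springer, 447--456; arXiv:0904.1149.

\bibitem{T11}
K.~Tadaki, A computational complexity-theoretic elaboration of weak truth-table reducibility, arXiv:1107.3746, 2011.

\bibitem{T19}
K.~Tadaki, \textit{A Statistical Mechanical Interpretation of Algorithmic Information Theory}, SpringerBriefs in Mathematical Physics 36, Springer, 2019.

\end{thebibliography}

\end{document}
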